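# Lyapunov Functions That Survive Memory: A Characterization for Networks with One, or at Least Three, Fractional Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Individuals who remember their past are often modeled by Caputo derivatives, and stability of the resulting network is often inferred from a Lyapunov function of the memoryless model. This paper examines when that inference is valid. Let $V$ be a smooth, proper, positive definite function on $\mathbb R^n$ whose only critical point is the origin, and let all orders lie in $(0,1)$. The function $V$ is said to *transfer* if, for every autonomous locally Lipschitz vector field that strictly decreases $V$, the origin of the Caputo system is stable and attracts every bounded solution. With a common order, $V$ transfers if and only if it is quasiconvex, and the stability is then global. With at least three distinct orders, $V$ transfers if and only if an increasing function of $V$ is a sum of convex functions, one for each group of states sharing an order. With exactly two orders, this condition is shown to be sufficient, and to be necessary for quadratic $V$; its necessity in general is left open. As a consequence, for every order in $(0,1)$ there is a smooth, globally asymptotically stable planar system whose Caputo version has nonconvergent solutions starting arbitrarily close to the equilibrium.

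## 1 Introduction

Opinions and emotions depend on past experience, and fractional-order equations are a common way to represent this dependence [1,2]. Kan, Klotz, Pasiliao and Dixon [1] study a leader-follower network of such individuals with state-dependent weights. Since eigenvalue methods do not apply, they first analyze the integer-order network. They then take a Lyapunov function from a converse theorem and use it to conclude stability for every order in $(0,1)$. This last step uses no property of the network. If valid, it would reduce nonlinear fractional-order stability to the classical theory. The difficulty is that the function is known to decrease along memoryless trajectories, while the conclusion concerns different trajectories.

Several sufficient conditions are available when all states have the same order. The direct method of Li, Chen and Podlubny [3], whose class-$\mathcal K$ version is proved in [4], assumes a bound on the fractional derivative of a Lyapunov function. The inequality of [5,6] provides that bound for *convex* functions, and leads to the stability theorems in [4,5,7]. Volterra-type Lyapunov functions from biology are transferred in [8]. For different orders, results are known for linear systems [9], for homogeneous cooperative systems [10], and through vector Lyapunov functions [11]. These works do not determine which Lyapunov functions can be transferred.

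This paper addresses that question for autonomous systems with one equilibrium, orders in $(0,1)$, and smooth, proper, strict Lyapunov functions. The results are as follows.

- With a common order, a Lyapunov function transfers exactly when its sublevel sets are convex (Theorem 1). In particular, the inference used in [1] is invalid, even locally and in the plane.
- With arbitrary orders, a sum of convex functions over the groups of equal order gives asymptotic stability and convergence of all bounded solutions (Theorem 2). No growth, homogeneity or monotonicity condition is placed on the vector field.
- With at least three distinct orders, these sums and their increasing reparametrizations are the *only* functions that transfer (Theorem 3).
- With exactly two orders, necessity is proved only for quadratic functions. With two or more orders, such sums never guarantee boundedness (Theorem 4).

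The counterexamples concern the inference in [1]. They do not show that its particular control law fails to achieve containment.

For necessity, a trajectory is prescribed first and an influence law is fitted to it. The trajectory oscillates in such a way that memory replaces what the law dissipates. Excluding these oscillations at high and low frequencies forces separability. The passage from separability to a sum, which needs three groups, is a version of the classical argument for additive utility functions [12–14]; the global form needed here is proved in full. The roles of convexity and product structure have an analogue in the invariant regions of reaction-diffusion systems [15]. Sufficiency rests on a Razumikhin-type argument for one order and on a Liouville theorem for several.

## 2 Preliminaries

For $\alpha\in(0,1)$, let $I^\alpha$ be the Riemann–Liouville integral from time $0$, and let $D^\alpha x=\frac{d}{dt}I^{1-\alpha}(x-x(0))$ be the Caputo derivative. Functions on $[0,T]$ are extended to negative times by the constant $x(0)$. If $x$ and $D^\alpha x$ are continuous, then for $t>0$

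$$D^\alpha x(t)=k_\alpha\int_0^\infty\frac{x(t)-x(t-s)}{s^{1+\alpha}}\,ds,\qquad k_\alpha=\frac{\alpha}{\Gamma(1-\alpha)},\tag{1}$$

where the integral may be improper at $s=0$ ([16]; see also [7, Theorem 1]). Throughout, smooth means $C^\infty$, and $C$ and $\kappa$ denote positive constants that may change from line to line. By (1), if $b$ is nonincreasing and $b(t)=b(0)-t^\alpha$ for small $t$, then

$$D^\alpha b(t)\le-\kappa(1+t)^{-\alpha},\qquad t\ge0.\tag{2}$$

Let $\mathcal B$ be the space of smooth functions on $(-\infty,0]$ that are bounded together with each derivative. Formula (1) defines $D^\alpha:\mathcal B\to\mathcal B$, and also gives $D^\alpha e^{i\omega t}=(i\omega)^\alpha e^{i\omega t}$ on the whole line. On $\mathcal B$ the operator is the fractional power of $d/dt$ associated with the translation semigroup. Hence $D^\alpha D^\beta=D^{\alpha+\beta}$ on $\mathcal B$ when $\alpha+\beta<1$ [17, Section IX.11].

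**Lemma 1** [5,6]. *Let $U$ be smooth and convex with $U(0)=0$, and let $x$ and $D^\alpha x$ be continuous. Then $U(x)-U(x(0))$ is the $I^\alpha$-integral of a locally bounded function, and $D^\alpha U(x)\le\nabla U(x)^TD^\alpha x$ almost everywhere.*

**Lemma 2** [18, Section 2.1]. *Let $V$ be smooth, let $\{V<\ell\}$ be connected, and let $\nabla V\ne0$ on $\{V=\ell\}$. Then $\{V\le\ell\}$ is convex if and only if, at each point of $\{V=\ell\}$, the Hessian of $V$ is positive semidefinite on $\nabla V^\perp$.*

A function is *quasiconvex* if all of its sublevel sets are convex.

## 3 Problem Formulation

### 3.1 Individual Behavior

Stack the scalar components of the followers' states into $x\in\mathbb R^n$, measured from a desired profile. The constant states of the leaders are absorbed into the influence law $f$. The dynamics are

$$D^{\alpha_j}x_j=f_j(x),\qquad \alpha_j\in(0,1),\quad j=1,\dots,n,\tag{3}$$

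abbreviated as $D^{\boldsymbol\alpha}x=f(x)$. For locally Lipschitz $f$, the solution of $x_j=x_j(0)+I^{\alpha_j}f_j(x)$ is unique and continues as long as it is bounded. The integral equation gives

$$|x_j(t)-x_j(s)|\le\frac{2\sup|f_j(x(\cdot))|}{\Gamma(1+\alpha_j)}\,|t-s|^{\alpha_j}.\tag{4}$$

Let $\beta_1<\dots<\beta_r$ be the distinct orders. Write $x=(x^1,\dots,x^r)$, where the *block* $x^c\in\mathbb R^{n_c}$ collects the components of order $\beta_c$.

### 3.2 Social Interaction

The interaction is specified only through a Lyapunov function of the memoryless network.

**Assumption 1.** $V:\mathbb R^n\to\mathbb R$ is smooth, $V(0)=0$, $V(x)>0$ and $\nabla V(x)\ne0$ for $x\ne0$, and $V(x)\to\infty$ as $|x|\to\infty$.

This assumption holds throughout. Write $g=\nabla V$ and $H=\nabla^2V$, with blocks $g_c$ and $H_{cd}$. Each set $\{V<\ell\}$ is connected, since every component contains a critical point. Define

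$$\mathcal F(V)=\{f\text{ locally Lipschitz}:\ f(0)=0,\ \ g(x)^Tf(x)<0\text{ for }x\ne0\}.$$

For $f\in\mathcal F(V)$, the origin of $\dot x=f(x)$ is globally asymptotically stable. Conversely, every locally Lipschitz field with this property belongs to $\mathcal F(V)$ for some $V$ [19].

### 3.3 Objectives

**Definition 1.** $V$ *transfers* if, for every $f\in\mathcal F(V)$, the origin of (3) is Lyapunov stable and every bounded solution of (3) converges to it.

**Definition 2.** $V$ is *additively convex* if

$$\phi(V(x))=U_1(x^1)+\dots+U_r(x^r),\tag{5}$$

where each $U_c$ is smooth and convex with $U_c(0)=0$, and $\phi$ is continuous on $[0,\infty)$ and smooth on $(0,\infty)$, with $\phi(0)=0$ and $\phi'>0$.

The objective is to identify the functions that transfer.

## 4 Influence Design

This section constructs laws in $\mathcal F(V)$ under which the network with memory does not converge.

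A *test curve* is an injective continuous map $x:[0,\infty)\to\mathbb R^n$ that is smooth with $\dot x\ne0$ on $(0,\infty)$ and satisfies $x_j(t)=x_j(0)+b_jt^{\alpha_j}$ for small $t$, with constants $b_j$. Its derivative $u=D^{\boldsymbol\alpha}x$ is smooth on $(0,\infty)$ and constant near $t=0$.

A test curve *winds* if there are $\omega>0$ and a smooth embedding $\Psi:(-\delta,\delta)\times(\mathbb R/2\pi\mathbb Z)\to\mathbb R^n$ such that

$$x(t)=\Psi(\sigma(t),\omega t)\ \text{ for large }t,\qquad \sigma(t)=1/\log t,$$

and the closed curve $\mathcal C=\Psi(0,\cdot)$ contains no point $x(t)$. The limit set of $x$ is then $\mathcal C$.

**Lemma 3.** *Let $x$ be a test curve and $u=D^{\boldsymbol\alpha}x$. Suppose that either*

*(i) $x$ winds and $\sup_{t\ge0}g(x(t))^Tu(t)<0$, or*

*(ii) $|x(t)|\to\infty$ and $g(x(t))^Tu(t)<0$ for all $t\ge 0$.*

*Then $x$ solves (3) for some smooth $f\in\mathcal F(V)$.*

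**Proof.** Let $\Sigma$ be the closure of the trajectory. The main step is to find, near each $y\in\Sigma$, a smooth field $f_y$ that equals $u(t)$ at all nearby trajectory points $x(t)$. Near $x(0)$ a constant field works. Near $x(t_0)$ with $t_0>0$, the trajectory is an embedded arc, so $u$ extends smoothly. It remains to treat $y\in\mathcal C$ in case (i).

Consider one component, of order $\alpha$. Let $\psi$ be smooth, equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. For large $t$, (1) gives

$$u(t)=F(\sigma(t),\omega t)+N(t,\omega t)+R(t),$$

where

$$F(\sigma,\theta)=k_\alpha\int_0^\infty\frac{\Psi(\sigma,\theta)-\Psi(\sigma,\theta-\omega s)}{s^{1+\alpha}}\,ds,$$

$$N(t,\theta)=k_\alpha\int_0^\infty\frac{\Psi(\sigma(t),\theta-\omega s)-\psi(s/t)\,\Psi(\sigma(t-s),\theta-\omega s)}{s^{1+\alpha}}\,ds,$$

$$R(t)=-k_\alpha\int_{-\infty}^{t}\frac{1-\psi(1-\tau/t)}{(t-\tau)^{1+\alpha}}\,x(\tau)\,d\tau .$$

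The function $F$ is smooth. Since $|\sigma^{(k)}(t)|\le Ct^{-k}$, the derivative $\partial_t^k\partial_\theta^l$ of the numerator in $N$ is bounded by $Ct^{-k}\min(s/t,1)$. The kernel in $R$ vanishes for $\tau\ge3t/4$, and its $k$th derivative in $t$ is bounded by $Ct^{-k}(t-\tau)^{-1-\alpha}$. Therefore

$$|\partial_t^k\partial_\theta^l(N+R)|\le C_{kl}\,t^{-k-\alpha}\qquad(k,l\ge0).$$

Substitute $t=e^{1/\sigma}$, so that $\partial_\sigma=-\sigma^{-2}t\,\partial_t$. Every derivative of $N+R$ in $(\sigma,\theta)$ is then $O(\sigma^{-m}e^{-\alpha/\sigma})$ for some $m$. Hence $N+R$ extends smoothly by zero to $\sigma\le0$.

Thus $F+N+R$ is a smooth field on the embedded cylinder near $\mathcal C$, and it extends to a neighborhood of $y$. Only trajectory points with large $t$ lie near $\mathcal C$, so this extension is the required $f_y$.

The hypotheses and continuity give $g(y)^Tf_y(y)<0$ for every $y\in\Sigma$. In particular $0\notin\Sigma$. Shrink the neighborhoods so that the inequality holds throughout each of them. Use the field $-g$ on the open set $\mathbb R^n\setminus\Sigma$, and combine all these fields by a partition of unity. The result belongs to $\mathcal F(V)$ and satisfies $f(x(t))=u(t)$. ∎

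The first construction oscillates along an arc on which a level set bends the wrong way.

**Lemma 4.** *Let all orders equal $\alpha$. Suppose that $p\ne0$ and that $v^TH(p)v<0$ for some $v\perp g(p)$. Then every neighborhood of $p$ contains the closure of a winding solution of (3), for some smooth $f\in\mathcal F(V)$.*

**Proof.** Work in the plane of points $p+wv+zg(p)$. Near $p$ one has $V_z>0$, and the level curve through $p$ is a graph $z=h(w)$ with $h(0)=0$ and $h''\ge\kappa$.

Choose functions $A$ and $\vartheta$, smooth on $(0,\infty)$, as follows:

- $A'>0$, $A(t)=t^\alpha$ near $0$, and $A(t)=1-1/\log t$ for large $t$;
- $\vartheta=0$ on $[0,1]$, $\vartheta'>0$ on $(1,\infty)$, and $\vartheta(t)=t$ for large $t$.

For a fixed small $\rho>0$ and a small $\varepsilon>0$, set

$$w=\rho A\sin\vartheta,\qquad Y=-A\cos\vartheta,\qquad z=h(w)+\varepsilon Y.$$

In the coordinates $(w/\rho,Y)$, the radius $A$ increases strictly to $1$. Hence this is a winding test curve.

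Along it, $-V_w/V_z=h'(w)+O(\varepsilon)$. Therefore

$$\frac{g^Tu}{V_z}\le-E(t)+\varepsilon\big(D^\alpha Y+C|D^\alpha w|\big),\qquad E=h'(w)D^\alpha w-D^\alpha h(w).\tag{6}$$

By (1) and the strong convexity of $h$,

$$E(t)\ge\kappa\int_0^\infty\frac{(w(t)-w(t-s))^2}{s^{1+\alpha}}\,ds\ge0.$$

On $[0,1]$ one has $w=0$, and $D^\alpha Y\le-\kappa$ by (2). By continuity, the bracket in (6) is bounded above by a negative constant on $[0,t_1]$, for some $t_1>1$ independent of $\varepsilon$.

On $[t_1,\infty)$ the bracket is bounded, while $\inf E>0$. Indeed, $E$ is continuous and positive there, and $w(t)-\rho\sin t\to0$. For small $\varepsilon$, Lemma 3(i) applies. ∎

The second construction allows different orders. Put $\Lambda(\omega)=\operatorname{diag}((i\omega)^{\alpha_j})$.

**Lemma 5.** *Let $n\ge3$. Suppose that some $p\ne0$, $\omega>0$ and $\xi\in\mathbb C^n$ satisfy*

$$g(p)^T\Lambda(\omega)\xi=0,\qquad \operatorname{Re}\,\xi^*H(p)\Lambda(\omega)\xi<0.\tag{7}$$

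*Then (3) has a winding solution for some smooth $f\in\mathcal F(V)$.*

**Proof.** Choose $j$ with $\partial_jV(p)\ne0$, and let $\nu=\pm e_j$ satisfy $g(p)^T\nu>0$. The equality in (7) determines $\xi_j$ from the other $n-1\ge2$ entries. After a small perturbation of those entries, (7) still holds and $\operatorname{Re}\xi,\operatorname{Im}\xi,\nu$ are linearly independent.

Choose $\eta\in\mathbb C^n$ with $g(p)^T\Lambda(2\omega)\eta=-\frac12\xi^TH(p)\Lambda(\omega)\xi$, and define

$$\Phi(z,b)=p+\operatorname{Re}(\xi z+\eta z^2)+b\nu,\qquad z\in\mathbb C,\ b\in\mathbb R.$$

Fix $\rho>0$ so small that $\Phi$ is an embedding on $|z|,|b|\le2\rho$, and $g^T\nu\ge\kappa$ on its image.

Let $\gamma(t)=\Phi(ae^{i\omega t},0)$ for $t\in\mathbb R$, where $a>0$ is small. Expand $g(\gamma)^TD^{\boldsymbol\alpha}\gamma$ in powers of $a$. The first-order term vanishes by (7), and the choice of $\eta$ cancels the second harmonic in the second-order term. Thus, uniformly in $t$,

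$$g(\gamma)^TD^{\boldsymbol\alpha}\gamma=\tfrac12a^2\operatorname{Re}\,\xi^*H(p)\Lambda(\omega)\xi+O(a^3)\le-\kappa a^2.\tag{8}$$

A constant history is now joined to this oscillation. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ for $t\le1$ and to $1$ for $t\ge2$. Let $b_1,b_2$ be smooth on $(0,\infty)$ and equal to $1-t^{\alpha_j}$ near $0$. Require that $b_1$ be nonincreasing and vanish for $t\ge1$, and that $b_2'<0$, with $b_2=1/\log t$ for large $t$. Set

$$x(t)=\Phi\big(a\chi(t)e^{i\omega t},\ \rho b_1(t)+a^3b_2(t)\big).$$

The second argument decreases strictly to $0$, so $x$ is a winding test curve. By (2), the motion along $\nu$ contributes at most $-\kappa\rho(1+t)^{-\alpha_j}$ to $g^Tu$.

Let $y(t)=\Phi(a\chi(t)e^{i\omega t},0)$ be the remaining part. For $t\le3$ one has $|D^{\boldsymbol\alpha}y|\le Ca$. Hence $g^Tu\le-\kappa\rho+Ca$ there.

The difference $y-\gamma$ vanishes for $t\ge2$ and has a primitive bounded by $Ca$. Integration by parts in (1) gives $|D^{\boldsymbol\alpha}(y-\gamma)(t)|\le Ca/t$ for $t\ge3$. Also $|x-\gamma|\le a^3$ there. With (8),

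$$g(x)^Tu\le-\kappa a^2+Ca^4+Ca/t-\kappa\rho(1+t)^{-\alpha_j},\qquad t\ge3.$$

For small $a$, both bounds are uniformly negative, and Lemma 3(i) applies. ∎

## 5 Convergence Analysis

The analysis has four parts. The first treats a common order. The second proves that additive convexity is sufficient for any orders, and the third proves that it is necessary for three or more. The last treats quadratic functions and unbounded solutions.

### 5.1 A Common Order

**Theorem 1.** *Let all orders equal $\alpha\in(0,1)$.*

*(a) $V$ transfers if and only if it is quasiconvex. In that case the origin of (3) is globally asymptotically stable for every $f\in\mathcal F(V)$.*

*(b) The origin of (3) is locally asymptotically stable for every $f\in\mathcal F(V)$ if and only if $\{V\le\ell\}$ is convex for all sufficiently small $\ell>0$.*

*In both parts, if the condition fails, a smooth $f$ provides a counterexample.*

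**Proof.** *Sufficiency.* Suppose that $\{V\le\ell\}$ is convex for $\ell<\ell_0\le\infty$, and let $V(x(0))<\ell_0$. If $V(x(t))$ exceeded $V(x(0))$, there would be a time $t>0$ at which it attains its running maximum, with a value in $(V(x(0)),\ell_0)$. Convexity gives $g(x(t))^T(x(t)-x(s))\ge0$ for all $s\le t$. By (1), $g^Tf\ge0$ at $x(t)$, a contradiction. Hence $V(x(t))\le V(x(0))$, which gives boundedness and stability.

Suppose that $\ell=\limsup V(x(t))>0$. On the compact set $K=\{\ell/2\le V\le V(x(0))\}$ one has $|g|\ge\kappa$ and $g^Tf\le-\kappa$. For $a\in K$, $\delta\ge0$ and $V(b)\le V(x(0))$,

$$V(b)\le V(a)+\delta\quad\Longrightarrow\quad g(a)^T(a-b)\ge-C\delta.\tag{9}$$

To see this, follow the field $-g/|g|^2$ from $b$, if necessary, until the convex set $\{V\le V(a)\}$ is reached. The distance traveled is at most $C\delta$.

Fix $0<\varepsilon<\ell/2$, and choose $T$ with $V(x(t))\le\ell+\varepsilon$ for $t\ge T$. Choose a large $t_1$ with $V(x(t_1))\ge\ell-\varepsilon$. Let $t_*$ maximize $V(x(t))-3\varepsilon\min(t_1-t,1)$ on $[T,t_1]$. Then $t_*>t_1-1$, $x(t_*)\in K$, and

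$$V(x(s))\le V(x(t_*))+3\varepsilon\min(t_*-s,1),\qquad T\le s\le t_*.$$

Use (9) for these times in (1), and boundedness for earlier times. This gives

$$g(x(t_*))^Tf(x(t_*))\ge-C\varepsilon-C(t_1-1-T)^{-\alpha}.$$

For small $\varepsilon$ and large $t_1$, this contradicts $g^Tf\le-\kappa$. Hence $x(t)\to0$.

*Necessity.* By Lemma 2, a nonconvex sublevel set has a boundary point to which Lemma 4 applies. This proves (a).

For (b), suppose there are nonconvex sublevel sets at levels $\ell_k\downarrow0$. Lemma 4 gives smooth fields $f_k\in\mathcal F(V)$ and winding solutions $x_k$ on which $V$ ranges in disjoint compact intervals $J_k$ shrinking to $0$. Take a locally finite smooth partition of unity $(\psi_k)_{k\ge1}$ on $(0,\infty)$ with $\psi_k=1$ on $J_k$. Each support can be taken bounded away from $0$, and compact for $k\ge2$. Put

$$f=\sum_k\varepsilon_k\psi_k(V)f_k,$$

where $\varepsilon_k>0$ is so small that, for $k\ge2$, the $k$th term has $C^k$ norm at most $2^{-k}$. Then $f$ is smooth and belongs to $\mathcal F(V)$. The curves $x_k(\varepsilon_k^{1/\alpha}t)$ solve (3), start arbitrarily close to the origin, and do not converge. ∎

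### 5.2 Sufficiency for Different Orders

With different orders, Lemma 1 bounds only a sum of derivatives of different functions. The next lemma shows that such a bound is enough. A function $F\in\mathcal B$ is said to have *vanishing means* if

$$\sup_{t\le0}\Big|\frac1L\int_{t-L}^tF\Big|\to0\qquad\text{as }L\to\infty.$$

For any $v\in\mathcal B$ and $\gamma\in(0,1)$, the function $D^\gamma v$ has vanishing means, because

$$\Big|\int_{t-L}^tD^\gamma v\Big|\le k_\gamma\int_0^\infty\frac{2\|v\|_\infty\min(s,L)}{s^{1+\gamma}}\,ds=CL^{1-\gamma}.\tag{10}$$

**Lemma 6.** *Let $v_1,\dots,v_r\in\mathcal B$ be nonnegative and have vanishing means. If $\sum_cD^{\beta_c}v_c\le0$, then every $v_c$ is zero.*

**Proof.** First, if $F\in\mathcal B$ has vanishing means and $D^\gamma F\le0$ for some $\gamma\in(0,1)$, then $F\le0$. Indeed, choose $t_k$ with $F(t_k)\to\sup F$. A subsequence of $F(t_k+\cdot)$ converges locally uniformly, with all derivatives, to a function $G$ that attains its maximum $\sup F$ at $0$. Since $D^\gamma G(0)\le0$, formula (1) forces $G$ to be constant. It has vanishing means, so $\sup F=0$.

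Now define

$$F_k=v_k+\sum_{c>k}D^{\beta_c-\beta_k}v_c,\qquad k=1,\dots,r.$$

These functions have vanishing means, and

$$D^{\beta_1}F_1=\sum_cD^{\beta_c}v_c\le0,\qquad F_k=v_k+D^{\beta_{k+1}-\beta_k}F_{k+1}\quad(k<r).$$

The first relation gives $F_1\le0$. If $F_k\le0$, then $v_k\ge0$ gives $D^{\beta_{k+1}-\beta_k}F_{k+1}\le0$, and hence $F_{k+1}\le0$. Thus all $F_k$ are nonpositive. Since $F_r=v_r$, it follows that $v_r=0$. Then $F_{r-1}=v_{r-1}$, so $v_{r-1}=0$, and so on. ∎

**Theorem 2.** *For any orders in $(0,1)$, an additively convex function transfers.*

**Proof.** Let $f\in\mathcal F(V)$, let $U=\sum_cU_c$ be as in (5), and put $W=-\nabla U^Tf$. Then $W$ is continuous and positive away from the origin. Each $U_c$ is positive definite, as is seen by setting the other blocks to zero in (5). By Lemma 1, every solution satisfies

$$\sum_cD^{\beta_c}U_c(x^c)\le-W(x)\quad\text{a.e.}\tag{11}$$

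*Claim.* If solutions $x_k$ on $[0,T_k]$ lie in a fixed ball and $T_k\to\infty$, then $x_k(T_k)\to0$.

By (4), every subsequence of $x_k(T_k+\cdot)$ has a further subsequence converging locally uniformly on $(-\infty,0]$ to a bounded continuous function $y$. It suffices to show that $y(0)=0$. Let $\zeta$ be a smooth probability density that is positive on $(0,1)$ and zero elsewhere. Put

$$v_c=\zeta*U_c(y^c),\qquad w=\zeta*W(y).$$

These functions belong to $\mathcal B$. Convolve (11) with $\zeta$, which commutes with the fractional derivatives. Dominated convergence in (1) then gives

$$\sum_cD^{\beta_c}v_c\le-w\le0\quad\text{on }(-\infty,0].$$

By (10), $w$ has vanishing means. For each $\delta>0$ there is $C_\delta$ such that $U_c\le\delta+C_\delta W$ on the ball. Hence every $v_c$ has vanishing means. Lemma 6 gives $v_c=0$, so $y(0)=0$, and the claim follows.

The claim shows at once that bounded solutions converge to the origin. If the origin were unstable, there would be $\varepsilon>0$ and solutions with $x_k(0)\to0$ that first reach $|x|=\varepsilon$ at times $T_k$. Continuous dependence on bounded time intervals forces $T_k\to\infty$, contradicting the claim. ∎

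### 5.3 Necessity for Three or More Orders

**Theorem 3.** *Suppose that the orders lie in $(0,1)$ and take at least three distinct values. Then $V$ transfers if and only if it is additively convex. If it is not additively convex, then for some smooth $f\in\mathcal F(V)$, system (3) has a bounded solution whose limit set is a closed curve.*

**Proof.** In view of Theorem 2 and Lemma 5, it suffices to assume that (7) never holds and to derive (5). Take $\xi=\Lambda(\omega)^{-1}\eta$ with $\eta$ real. At every $x\ne0$,

$$\sum_c\omega^{-\beta_c}\cos\frac{\pi\beta_c}{2}\;\eta_c^T(H\eta)_c\ge0\qquad\text{whenever }g^T\eta=0,\ \omega>0.\tag{12}$$

*Step 1: the Hessian at a point.* Fix a block $c$, and let $S$ be either $\{d:d<c\}$ or $\{d:d>c\}$. Take $\eta$ supported on $S\cup\{c\}$. Letting $\omega\to0$ in the first case, or $\omega\to\infty$ in the second, isolates the $c$th term of (12):

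$$\eta_c^T(H_{cc}\eta_c+H_{cS}\eta_S)\ge0\qquad\text{whenever }g_c^T\eta_c+g_S^T\eta_S=0.\tag{13}$$

If $g_S\ne0$, then $\eta_c$ is arbitrary, and any vector orthogonal to $g_S$ may be added to $\eta_S$. Hence there is a vector $a$ such that

$$H_{cS}=a\,g_S^T,\qquad \eta_c^T(H_{cc}-a\,g_c^T)\eta_c\ge0\ \text{ for all }\eta_c.\tag{14}$$

Denote it by $a_c^-$ when $S=\{d<c\}$ and by $a_c^+$ when $S=\{d>c\}$.

Call a block *active* if $g_c\ne0$. Let $O_2$ be the open set where at least two blocks are active. At a point of $O_2$, let $m<M$ be the first and last active blocks. Then $a_c^+$ exists for $c<M$, and $a_d^-$ exists for $d>m$. Symmetry of $H$ gives

$$a_c^+g_M^T=g_c(a_M^-)^T\quad(c<M),\qquad a_m^+g_d^T=g_m(a_d^-)^T\quad(d>m).$$

Taking $c=m$ shows that $a_m^+=\mu g_m$ and $a_M^-=\mu g_M$ for one scalar $\mu$. The same identities then give $a_c^+=\mu g_c$ for all $c<M$, and $a_d^-=\mu g_d$ for all $d>m$. Every pair $c<d$ has $c<M$ or $d>m$, and every block $c$ has $c<M$ or $c>m$. Thus (14) yields

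$$H=\mu\,gg^T+\operatorname{diag}(B_1,\dots,B_r),\qquad B_c\succeq0,\quad\text{on }O_2.\tag{15}$$

The function $\mu$ is smooth on $O_2$, because $H_{cd}=\mu g_cg_d^T$ for two active blocks.

By (15), $H\succeq0$ on $g^\perp$ at points of $O_2$. The same is true when only one block $m$ is active. In that case $\eta\perp g$ implies $g_d^T\eta_d=0$ for every $d$. Each pair $c<d$ has $c<m$ or $d>m$, so $\eta_c^TH_{cd}\eta_d=0$ by (14). The diagonal terms are nonnegative by (13). Lemma 2 now shows that $V$ is quasiconvex.

*Step 2: $\mu$ is locally a function of $V$.* Let $O$ be the open set where all blocks are active. At a point of $O$, take coordinates $i,k$ in different blocks. Since $r\ge3$, there is a coordinate $j$ in a third block with $\partial_jV\ne0$. Insert (15) into $\partial_kH_{ij}=\partial_iH_{kj}$. The terms without derivatives of $\mu$ cancel, leaving

$$\partial_k\mu\,\partial_iV=\partial_i\mu\,\partial_kV.$$

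All blocks are active, so $\nabla\mu$ is parallel to $g$ on $O$.

Call a connected component of $\{y:y^c\ne0\text{ for all }c\}$ an *orthant*. For an orthant $Q$, let $O_Q=\{x:g(x)\in Q\}$. These open sets partition $O$.

On each level set $\{V=\ell\}$, $\ell>0$, the map $g/|g|$ is a closed surjection onto the unit sphere. Its fibers are faces of the convex set $\{V\le\ell\}$, and so are connected. Preimages of connected sets under such a map are connected. Hence $O_Q\cap\{V=\ell\}$ is nonempty and connected, and $\mu$ is constant on it. Therefore $\mu=\mu_Q(V)$ on $O_Q$, for a smooth function $\mu_Q$ on $(0,\infty)$.

Solve $\phi''=-\mu_Q\phi'$ with $\phi'>0$, and put $U=\phi(V)$. This function is smooth on $\mathbb R^n\setminus\{0\}$, and by (15)

$$\nabla^2U=\phi'(V)\operatorname{diag}(B_1,\dots,B_r)\quad\text{on }O_Q.\tag{16}$$

*Step 3: each $O_Q$ is an orthant.* Fix $x\in O_Q$ and a block $c$, and let $x^{-c}$ denote the other blocks. Let $\Omega$ be the component containing $x^c$ of $\{y:(y,x^{-c})\in O_Q\}$. By (16), $\nabla_dU(\cdot,x^{-c})$ is a nonzero constant on $\Omega$ for each $d\ne c$.

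Suppose that $\Omega$ has a boundary point $y\ne0$. At $(y,x^{-c})$ the blocks $d\ne c$ are still active, so $\nabla_cU=0$ there. Take nonzero $y_k\in\Omega$ tending to $y$, and follow the flow

$$\dot z^c=0,\qquad \dot z^d=-g_d(z)\quad(d\ne c),\qquad z(0)=(y_k,x^{-c}).$$

It remains in a compact set that excludes the origin. While it is in $O_Q$, (16) gives

$$\frac{d}{ds}\nabla_cU=0,\qquad \frac{d}{ds}\nabla_dU=-B_d\nabla_dU\quad(d\ne c).$$

The matrices $B_d=\nabla^2_{dd}U/\phi'(V)$ are bounded along the flow. No block of $\nabla U$ can therefore vanish in finite time, and the flow stays in $O_Q$.

Since $\dot V=-\sum_{d\ne c}|g_d|^2$, the flow contains a point $z_k$ with $|g_d(z_k)|\le1/k$ for all $d\ne c$. Moreover, $\nabla_cU(z_k)=\nabla_cU(y_k,x^{-c})\to0$. The points $z_k$ are bounded, and any limit point is a critical point of $V$ with $c$th block $y\ne0$. This contradicts Assumption 1.

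Thus $\partial\Omega\subset\{0\}$. Also $\Omega\ne\mathbb R^{n_c}$, because $V(\cdot,x^{-c})$ has a minimizer, at which $g_c=0$. Hence $\Omega$ is a component of $\mathbb R^{n_c}\setminus\{0\}$. Changing one block at a time shows that $O_Q$ is a nonempty union of orthants. The sets $O_Q$ are disjoint and are as many as the orthants. Each is therefore exactly one orthant, and $O$ is dense.

*Step 4: the global sum.* Suppose that the orthants $O_Q$ and $O_{Q'}$ differ only in the sign of a scalar block $c$. Consider their common wall, where $x^c=0$ and all other blocks are nonzero. The other $r-1\ge2$ blocks are active there, because their gradients $\nabla_dU$ do not change as $x^c\to0$. So $\mu$ is continuous across the wall. The wall meets every positive level of $V$, and hence $\mu_Q=\mu_{Q'}$.

Any two orthants are joined by a sequence of such walls, so a single $\phi$ serves for all of them. By density, $\nabla^2U$ is block diagonal and positive semidefinite on $\mathbb R^n\setminus\{0\}$.

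For $z\in\mathbb R^{n-n_c}\setminus\{0\}$, define $U_c(y)=U(y,z)-U(0,z)$, with $y$ in the $c$th block. The set of such $z$ is connected, so $U_c$ does not depend on $z$. It is smooth and convex on $\mathbb R^{n_c}$, with $U_c(0)=0$. The difference $U-\sum_cU_c$ has zero gradient on $O$, and is therefore constant on $\mathbb R^n\setminus\{0\}$. Subtracting this constant from $\phi$ gives (5), with $\phi(0+)=0$. ∎

In particular, for $n\ge3$, a function that transfers for one vector of pairwise distinct orders transfers for every vector of orders in $(0,1)^n$.

### 5.4 Quadratic Functions and Unbounded Solutions

**Theorem 4.** *Suppose that the orders lie in $(0,1)$ and take at least two distinct values.*

*(a) A positive definite quadratic form $V=x^TPx$ transfers if and only if $P_{ij}=0$ whenever $\alpha_i\ne\alpha_j$.*

*(b) If $V$ is additively convex, then (3) has an unbounded solution for some smooth $f\in\mathcal F(V)$.*

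*Consequently, with three or more distinct orders, no $V$ guarantees global asymptotic stability of (3) for all $f\in\mathcal F(V)$.*

**Proof.** (a) Sufficiency follows from Theorem 2. Suppose that $P_{ij}\ne0$ with $\alpha_i\ne\alpha_j$, and put $\Delta=\operatorname{diag}(s^{\alpha_k})$. The $(i,j)$ principal minor of $P\Delta+\Delta P$ is

$$4P_{ii}P_{jj}s^{\alpha_i+\alpha_j}-P_{ij}^2(s^{\alpha_i}+s^{\alpha_j})^2,$$

which is negative for large $s>0$. Fix such an $s$ and a real unit vector $\xi$ for which $b=P\Delta\xi$ satisfies $\xi^Tb<0$. Define $A$ by

$$PA=\frac{bb^T}{\xi^Tb}-(I-\xi\xi^T).$$

This matrix is negative definite, so $f(x)=Ax$ belongs to $\mathcal F(V)$. Also $A\xi=\Delta\xi$.

If the origin of (3) were stable, all solutions would be bounded, by linearity. Their Laplace transforms would satisfy $(\Delta-A)\hat x(s)=s^{-1}\Delta x(0)$ for every $x(0)$. This is impossible because $\Delta-A$ is singular.

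(b) Choose coordinates $i$ and $j$ in blocks $1$ and $2$, and consider $x(t)=b(t)e_i+R(t)e_j$. Let $b$ be smooth on $(0,\infty)$ with $b'<0$, decreasing from $2$ to $1$, and equal to $2-t^{\beta_1}$ near $0$. By convexity, $\partial_iU_1(be_i)\ge U_1(e_i)>0$.

If $R$ is increasing and concave with $R(0)=0$, then $R(t)-R(t-s)\le R(t)\min(s/t,1)$. Hence $D^{\beta_2}R\le CR(t)t^{-\beta_2}$. With (2),

$$\nabla U(x)^TD^{\boldsymbol\alpha}x\le-\kappa(1+t)^{-\beta_1}+C\,G(R(t))\,t^{-\beta_2},\qquad G(R)=R\,\partial_jU_2(Re_j).\tag{17}$$

The function $G$ increases continuously from $0$ to $\infty$, and $G(R)=o(R)$ as $R\to0$. Since $\beta_2>\beta_1$, the right side of (17) is negative for $t\ge1$ whenever $R(t)$ lies below a certain positive function that increases to infinity.

Choose a smooth, concave, increasing, unbounded $R$ below that function on $[1,\infty)$, with $R=\varepsilon t^{\beta_2}$ on $[0,1]$. This is possible for small $\varepsilon$, by letting the slope decrease sufficiently between successive unit increments of $R$. For small $\varepsilon$, the right side of (17) is also uniformly negative on $(0,1]$. Since $\nabla U$ is a positive multiple of $g$, Lemma 3(ii) applies.

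The last assertion follows from (b) and Theorem 3. ∎

## 6 Examples

**Loss of local attractivity.** The function $V=x_1^4-\frac32x_1^2x_2^2+x_2^4$ satisfies Assumption 1. At $(a,0)$ with $a\ne0$, the vector $e_2$ is tangent to the level curve and $H_{22}=-3a^2<0$. So no sublevel set at a positive level is convex. By Theorem 1(b), for each $\alpha\in(0,1)$ there is a smooth planar field whose integer-order system is globally asymptotically stable, while its Caputo system has winding solutions arbitrarily near the origin.

**An explicit global failure.** Let

$$f(x)=\Big(-x_1,\ \ x_1x_2-\frac{x_2}{1+x_2^2}\Big).$$

At order one, $x_1=x_1(0)e^{-t}$ and $|x_2(t)|\le|x_2(0)|e^{|x_1(0)|}$. The damping term then gives $x_2\to0$, so the origin is globally asymptotically stable.

At a common order $\alpha\in(0,1)$, with $x_1(0)>0$, one has $x_1(t)=x_1(0)E_\alpha(-t^\alpha)\ge\kappa x_1(0)(1+t)^{-\alpha}$, where $E_\alpha$ is the Mittag-Leffler function. Suppose that $x_2(0)>1$ and that $x_2(t)=1+t$ for the first time at $t$. Then (1) gives

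$$\frac{t^{1-\alpha}}{\Gamma(2-\alpha)}\ge D^\alpha x_2(t)\ge\kappa x_1(0)(1+t)^{1-\alpha}-\frac12 .$$

This is impossible when $x_1(0)$ is large. Hence $x_2(t)>1+t$ for all $t$, on an open set of initial states.

**Attraction and opposition with different memories.** Consider

$$D^{\alpha_i}x_i=-k_i(x)x_i+\sum_jb_{ij}(x)x_j,\qquad b_{ij}=-b_{ji},$$

with locally Lipschitz coefficients and $k_i(x)>0$ whenever $x_i\ne0$. The first term draws each individual toward a leader at the origin. The sum describes pairs in which one individual imitates and the other opposes. The field belongs to $\mathcal F(|x|^2)$. By Theorem 2, the origin is asymptotically stable for all orders in $(0,1)$, even when the Jacobian vanishes there.

**Convexity is not enough.** On $\mathbb R^3$, the function $V=|x|^2+(x_1^2+x_2^2)^2$ is strongly convex, so it transfers for a common order. For three distinct orders, additive convexity would require $H_{ij}=\mu\,\partial_iV\,\partial_jV$ for all $i\ne j$. At $(1,1,1)$ one has $H_{13}=0$ and $H_{12}=8$, with all partial derivatives nonzero. By Theorem 3, $V$ does not transfer.

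## 7 Conclusion

A converse Lyapunov theorem for the memoryless network does not establish stability in the presence of memory. The shape of the Lyapunov function decides the matter. Under Assumption 1, the exact condition is quasiconvexity for a common order, and additive convexity for three or more distinct orders. In the latter case, boundedness of solutions must be established separately.

The case of exactly two orders is not fully settled. Additive convexity is sufficient there, and is necessary for quadratic functions. For $n\ge3$, Lemma 5 shows that the Hessian condition (15) is also necessary. Step 2 of Theorem 3 needs a third block, however, and it remains open whether a function that is not additively convex can transfer for two orders.
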